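# Optimal Projection-Free Stochastic Online Learning in Every Geometry with a Dyadic Recursive Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when stochastic online convex optimization can be solved with optimal regret at constant cost per round, for an arbitrary constraint set and an arbitrary norm. Write $D\sqrt{\kappa T}$ for the Rademacher complexity of linear functions on a set of diameter $D$. With gradient noise $\sigma$, every learner has regret $\Omega(\sigma D\sqrt{\kappa T})$. We give a parameter-free Frank-Wolfe method, DRGFW, that uses at most two gradients and one linear optimization per round. If the loss gradients are Hölder continuous with exponent $\nu>1/2$, it attains the rate $\sqrt{\kappa T}$ in every geometry, with no logarithmic or dimensional loss. This includes geometries in which adversarial regret is linear and mirror descent guarantees are vacuous. For convex losses and all $\nu\in(0,1]$, its regret is $O(\sigma D\sqrt{\kappa T})+\tilde O(LD^{1+\nu}\kappa^\nu T^{1-\nu})$. A slight refinement of this bound is optimal in all parameters, up to logarithms, among first-order methods of constant cost per round, even if projections are free. In particular, the threshold $\nu=1/2$ is sharp.

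## 1 Introduction

We study Online Convex Optimization (OCO) with independent, identically distributed losses. At time $t$ a learner selects a point $x_t$ of a compact convex set $\mathcal C\subset\mathbb R^d$ and is charged $f_t(x_t)$. The mean loss $\bar f=\mathbb E f_t$ is convex, with a minimizer $x^*\in\mathcal C$. Performance is measured by the regret

$$\mathcal{SR}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big).$$

A method is projection-free if it accesses $\mathcal C$ only by minimizing linear functions.

Xie, Shen, Zhang, Wang and Qian (2020) asked whether such a method can be both statistically optimal and cheap in each round. Their method ORGFW has $\tilde O(\sqrt T)$ regret at constant cost per round when smoothness and noise are measured in the Euclidean norm. Frank-Wolfe updates never refer to a norm, however, and their usual domains are far from Euclidean. On such domains, a Euclidean bound can lose a power of the dimension.

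The analysis of ORGFW cannot give optimal bounds in all norms. It rests on a concentration inequality for vector-valued martingales, and such inequalities are essentially equivalent to regret bounds against an *adversary* (Rakhlin and Sridharan 2017). The analysis of mirror descent has the same limitation. Yet a geometry can be easy for independent data and impossible for adversarial data.

We therefore ask the question for every set and every norm. The answer involves one geometric quantity, an effective dimension $\kappa$ defined by the Rademacher complexity of linear functions (Section 3). Let $D$ be the diameter, $\sigma$ the gradient noise, and $(L,\nu)$ the Hölder constant and exponent of the gradients. We prove the following.

- **One cheap method is optimal in every geometry.** For $\nu>1/2$, Dyadic Recursive Gradient Frank-Wolfe (DRGFW) has regret $O_\nu((\sigma D+LD^{1+\nu})\sqrt{\kappa T})$ after the first round. Only the mean loss needs to be convex. In each geometry, every learner has regret $\Omega(\sigma D\sqrt{\kappa T})$. DRGFW has no parameters, so its guarantee holds for all norms at once.

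- **The price of constant cost is determined.** For convex losses and any $\nu\in(0,1]$, the best regret that a constant-cost method can guarantee in terms of $\kappa$ is, up to logarithms,
$$\sigma D\sqrt{\kappa T}+LD^{1+\nu}T^{1-\nu}+\min\big\{\sigma DT,\ LD^{1+\nu}\kappa^\nu T^{1-\nu}\big\}.$$
DRGFW attains this. The lower bound covers all randomized first-order methods and holds in dimension polynomial in $T$.

- **There is a sharp threshold at $\nu=1/2$.** Above it, the regret rate of linear losses is attainable at constant cost in every geometry. Below it, some geometries require $\tilde\Omega(T^{1/(2\nu)-1})$ gradients per round to reach that rate.

Table 1 places the first result among earlier guarantees.

**Table 1.** Guarantees for $\nu=1$, with $\sigma,L,D$ and the gradient norms of order one. Offline rates are converted to regret by doubling.

| Method | Geometry | Regret guarantee | Projection-free |
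|---|---|---|---|
| OSFW (Chen et al. 2018) | Euclidean | $O(T^{2/3})$ | Yes |
| ORGFW (Xie et al. 2020) | Euclidean | $\tilde O(\sqrt T)$ | Yes |
| Sliding (Lan and Zhou 2016) | Euclidean | $O(\sqrt T)$ | Yes |
| Tree-based FW (Asi et al. 2021) | $\ell_1$ | $\tilde O(\sqrt{T\log d})$ | Yes |
| Mirror descent (Srebro et al. 2011) | any | adversarial rate, possibly $\Omega(T)$ with $\kappa=O(1)$ | No |
| **DRGFW (Theorem 1)** | any | $O(\sqrt{\kappa T})$ | Yes |
| Lower bound (Proposition 1) | each | $\Omega(\sqrt{\kappa T})$ | – |

## 2 Related Work

**Projection-free online methods.** Online Frank-Wolfe is due to Hazan and Kale (2012). Chen et al. (2018), Xie et al. (2020) and Hazan and Minasyan (2020) improved it for smooth losses. For adversarial Lipschitz losses, recent lower bounds show that $T^{3/4}$ is the dimension-free rate with a constant number of linear optimizations per round (Aggarwal 2026; Sinha 2026; Weibel et al. 2026). These results concern the Euclidean norm.

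**Variance reduction.** Recursive estimators were developed by Nguyen et al. (2017), Fang et al. (2018) and Cutkosky and Orabona (2019). Zhang et al. (2020) gave a one-sample Frank-Wolfe method, and Bassily et al. (2021) treated norms whose duals are suitably smooth. Our estimator takes its structure from the nested scheme of Zhou et al. (2018) and, most closely, from the binary tree that Asi et al. (2021) used for private optimization in $\ell_1$. Our additions are a parameter-free sample allocation, its optimality in all geometries, and a bound on the variation of gradients along the Frank-Wolfe path (Lemma 2).

**Learning in general norms.** Mirror descent is nearly optimal against adversarial losses in general geometries (Srebro et al. 2011). Sridharan (2012, Chapter 8) showed that linear Rademacher complexity governs the statistical rates of linear and supervised losses, and raised the same question for general convex losses. Empirical risk minimization can need a number of samples proportional to $d$ (Feldman 2016). The upper bound of Carmon et al. (2023) accordingly adds a dimension term to the linear complexity. Feldman et al. (2017) reduce convex optimization to repeated mean estimation. Theorem 1 shows that, for smooth losses, the whole optimization costs only a constant factor more than one mean estimation.

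**Oracle lower bounds.** Our hard losses use the staggered maximum of Nemirovski and Yudin (1983), local smoothing in the manner of Guzmán and Nemirovski (2015), and independent components as in finite-sum bounds (Woodworth and Srebro 2016). We place them on a tree geometry related to the threshold class, which has small VC dimension and a large mistake bound (Littlestone 1988). Bullins et al. (2026) relate nonsmooth oracle complexity to sequential fat-shattering dimension.

## 3 Notation and Preliminaries

**Notation.** Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$ and $\|\cdot\|_*$ is its dual. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The $\varepsilon_i$ are independent uniform signs. We take $T\ge2$ and $\delta\in(0,1)$, and write $\ell=1+\log_2T$ and $\lambda=\log(4/\delta)$.

Let $D>0$ be the diameter of $\mathcal C$. Gradient errors are measured by the width seminorm

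$$|g|_{\mathcal C}=\max_{x,y\in\mathcal C}\langle g,x-y\rangle\le D\|g\|_*.$$

Define the Rademacher complexity and the *effective dimension* by

$$W_m=\max_{\|g_1\|_*,\dots,\|g_m\|_*\le1}\mathbb E\Big|\sum_{i=1}^m\varepsilon_ig_i\Big|_{\mathcal C},\qquad \kappa=\frac{W_T^2}{D^2T}.$$

Thus $W_T=D\sqrt{\kappa T}$, and $1/2\le\kappa\le T$ by Lemma 3. Three examples are:

- For the Euclidean norm, $\kappa\le1$.
- For the $\ell_1$ norm, $\kappa\le2\log(2d)$.
- For the set $\{0\le x_1\le\dots\le x_d\le1\}$ with the $\ell_\infty$ norm, Doob's inequality gives $\kappa\le16$ for every $d$.

A *$Q$-query learner* may, after playing $x_t$, request the value and gradient of any of $f_1,\dots,f_t$ at any point of $\mathbb R^d$. It makes at most $Q$ requests in total and has no other access to the losses. It knows $\mathcal C$ and the norm, may randomize, and has unlimited computation. Constant cost per round implies $Q=O(T)$.

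## 4 Dyadic Recursive Gradient Frank-Wolfe

DRGFW works in epochs $s=0,1,2,\dots$. During epoch $s$ it plays a fixed point $y_s$ and uses the incoming losses to take $2^s$ Frank-Wolfe steps, indexed by $0\le k<2^s$.

Each step has a *level*, and each step but the first has a *parent*. Step $0$ has level $j(0)=0$. If $k$ is an odd multiple of $2^{s-j}$, its level is $j(k)=j$ and its parent is $p(k)=k-2^{s-j}$. Level $j\ge1$ therefore contains $2^{j-1}$ steps. A step of level $j$ uses

$$m_{s,j}=\lceil n_s/n_j\rceil\ \text{ fresh losses},\qquad\text{where } n_j=2^j(j+1)^2 .$$

> **Algorithm 1: DRGFW**
>
> **Input:** any $y_0\in\mathcal C$.
>
> **For** $s=0,1,2,\dots$:
>
> 1. Set $w_0=y_s$ and $\eta=2^{-s}$.
> 2. **For** $k=0,\dots,2^s-1$:
>    - Play $y_s$ in the next $m=m_{s,j(k)}$ rounds. Call this set of rounds $I$.
>    - If $k=0$, set $d_0=\frac1m\sum_{t\in I}\nabla f_t(w_0)$.
>    - If $k\ge1$, set $d_k=d_{p(k)}+\frac1m\sum_{t\in I}\big(\nabla f_t(w_k)-\nabla f_t(w_{p(k)})\big)$.
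>    - Choose $v_k\in\arg\min_{v\in\mathcal C}\langle d_k,v\rangle$ and set $w_{k+1}=w_k+\eta(v_k-w_k)$.
> 3. Set $y_{s+1}=w_{2^s}$.

The sums are accumulated as the losses arrive, and no loss is revisited. Each round costs at most two gradients, one linear optimization and $O(d)$ further operations. Only the ancestors of the current step are stored, which takes $O(\log T)$ vectors.

In ORGFW every estimate is built on the preceding one, so its error is a long martingale. Here every estimate is a sum of at most $s+1$ batch averages. Within a batch the samples are conditionally i.i.d., and across batches the triangle inequality suffices. This is why the ordinary Rademacher complexity controls the error.

## 5 Regret Analysis

We first state the upper bounds and then the lower bounds. Proofs are in the Appendix. The first three assumptions extend those of Xie et al. to arbitrary norms and Hölder exponents. Any sampling of gradients within a round is absorbed into $f_t$.

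**Assumption 1.** The set $\mathcal C$ is compact and convex with diameter $D$. The $f_t$ are i.i.d. and differentiable, $\nabla\bar f=\mathbb E\nabla f_t$, and $\bar f$ is convex on $\mathcal C$.

**Assumption 2.** For some $\nu\in(0,1]$, almost surely $\|\nabla f_t(x)-\nabla f_t(y)\|_*\le L\|x-y\|^\nu$ for all $x,y\in\mathcal C$.

**Assumption 3.** Almost surely $\|\nabla f_t(x)-\nabla\bar f(x)\|_*\le\sigma$ for all $x\in\mathcal C$.

### 5.1 Analysis of DRGFW

Let $\Delta_s=\bar f(y_s)-\bar f(x^*)$, so that $\Delta_0$ is the expected regret of the first round. Let $S\ge1$ be the epoch containing round $T$. Within an epoch, put

$$\epsilon_k=d_k-\nabla\bar f(w_k),\qquad\zeta_0=\epsilon_0,\qquad\zeta_k=\epsilon_k-\epsilon_{p(k)}\quad(k\ge1).$$

Thus $\zeta_k$ is the sampling error of one batch. We also use the pseudometric

$$\rho(x,y)=\big(\mathbb E_f\|\nabla f(x)-\nabla f(y)\|_*^2\big)^{1/2},$$

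where $f$ is a fresh loss.

**Lemma 1.** Under Assumptions 1–3, the following holds with probability at least $1-\delta/2$ for every step $k$ of every epoch $s<S$. Write

$$j=j(k),\quad m=m_{s,j},\quad u=\lambda+(S-s)+2j,\quad\pi_{s,j}=\min\big\{1,\sqrt{(\kappa+u)/m}\big\}.$$

Let $b_0=\sigma$, and $b_j=LD^\nu2^{-j\nu}$ for $j\ge1$. Then

$$|\zeta_k|_{\mathcal C}\lesssim Db_j\pi_{s,j},\tag{1}$$

$$|\zeta_k|_{\mathcal C}\lesssim D\rho(w_k,w_{p(k)})\,\pi_{s,j}+Db_ju/m\qquad(k\ge1).\tag{2}$$

From one level to the next, gradient differences shrink by $2^{-\nu}$, while halving the batch increases the relative error by about $\sqrt2$. The levels form a convergent series exactly when $\nu>1/2$.

**Theorem 1 (Optimal regret in every geometry).** Let Assumptions 1–3 hold with $\nu>1/2$. With probability at least $1-\delta$, DRGFW satisfies

$$\mathcal{SR}_T-\Delta_0\lesssim\Big(\sigma D+\frac{LD^{1+\nu}}{(2\nu-1)^{5/2}}\Big)\sqrt{(\kappa+\lambda)T}.$$

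For the Euclidean norm and $\nu=1$, this is the ORGFW bound without its factors of $\log T$. In general, the geometry enters only through $\kappa$.

Theorem 1 charges the smoothness constant at the same rate as the noise. For convex losses this can be avoided.

**Assumption 4.** Almost surely $f_t$ is convex on $\mathbb R^d$, and the inequality of Assumption 2 holds on $\mathbb R^d$.

Define the error of step $k$, and the average error of epoch $s$, by

$$a_k=|\epsilon_k|_{\mathcal C}+LD^{1+\nu}2^{-s\nu},\qquad A_s=2^{-s}\sum_{k<2^s}a_k .$$

**Lemma 2.** Let Assumptions 1, 2 and 4 hold, and put $\beta=\nu/(1+\nu)$. On every run, for every epoch $s$ and level $1\le j\le s$,

$$\sum_{k:\,j(k)=j}2^{-j}\rho(w_k,w_{p(k)})\le5L^{1-\beta}\big(2^{-j}(\Delta_s+A_s)\big)^\beta .$$

So accurate estimates make the gradients vary little along the path, and by (2) this in turn makes the estimates accurate. To state the resulting bound, let

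$$\Gamma(Q)=LD^{1+\nu}Q^{-\nu}+\min\big\{\sigma D,\ LD^{1+\nu}(\kappa/Q)^\nu\big\}.$$

**Theorem 2 (Regret for every exponent and noise level).** Let Assumptions 1–3 hold. If $\nu>1/2$, let Assumption 4 hold as well. With probability at least $1-\delta$, DRGFW satisfies

$$\mathcal{SR}_T-\Delta_0\lesssim\sigma D\sqrt{(\kappa+\lambda)T}+\lambda\ell^6\,T\,\Gamma(T).$$

For $\nu=1$ and fixed $\delta$, the bound is $O(\sigma D\sqrt{\kappa T})+\tilde O(LD^2\kappa)$. Since DRGFW does not depend on $\delta$, integrating the tails gives both theorems in expectation, with $\lambda$ replaced by a constant.

**Corollary 1 (Stochastic optimization).** Let $\hat x=\frac1{T-1}\sum_{t=2}^Tx_t$. Under the hypotheses of either theorem, with probability at least $1-\delta$, the excess risk $\bar f(\hat x)-\bar f(x^*)$ is at most an absolute constant times that theorem's right-hand side divided by $T$.

### 5.2 Lower Bounds

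The first lower bound holds in each geometry, whatever the learner's access to past losses. It combines a standard argument (see Sridharan 2012, Section 8.1) with the growth property of $W_m$ in Lemma 3.

**Proposition 1.** For every $\mathcal C$, every norm and every learner, there is a distribution of linear losses satisfying Assumptions 1–4 with
$$\mathbb E\,\mathcal{SR}_T\ge\sigma D\sqrt{\kappa T}/32 .$$

The second shows that the remaining term of Theorem 2 is forced by the query budget.

**Theorem 3 (Lower bound for all first-order methods).** Let $1\le r\le T\le Q$ be integers. There are a set $\mathcal C$ and a norm, in dimension polynomial in $Q$, with $1/2\le D\le2$ and $r/4\le\kappa\le576r$, such that:

(a) For all $\nu\in(0,1]$, all $L,\sigma\ge0$ and every $Q$-query learner, some distribution satisfying Assumptions 1–4 gives
$$\mathbb E\,\mathcal{SR}_T\gtrsim\sigma D\sqrt{\kappa T}+\frac{T\,\Gamma(Q)}{\log(2Q)} .$$

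(b) For every learner, some fixed sequence of linear losses with $\|\nabla f_t\|_*\le1$ gives expected regret at least $T/2$ against the best point in hindsight.

DRGFW is a $2T$-query learner, so part (a) matches Theorem 2 in $\sigma,L,\kappa$ and $T$, up to logarithms.

Now take $r=1$ and $\sigma=L=1$. For $\nu>1/2$, DRGFW has regret $O(\sqrt T)$, although part (b) rules out any nontrivial guarantee derived from an adversarial one. For $\nu<1/2$, regret $\tilde O(\sqrt T)$ requires $Q=\tilde\Omega(T^{1/(2\nu)})$. At $\nu=1/2$, Theorem 2 gives $\tilde O(\sqrt T)$.

## 6 Conclusion

When gradients are Hölder continuous with exponent above $1/2$, one projection-free method of constant cost attains the regret rate of linear losses on every convex set and in every norm. For convex losses we determined, up to logarithms, the best constant-cost guarantee in terms of $\kappa$ for every exponent.

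The results have three limits. The term $\Gamma$ is necessary in the worst geometry with a given $\kappa$, and particular geometries can be easier. We do not know whether Theorem 2 needs Assumption 4. We also do not match Theorem 3 for budgets $Q\gg T$.

## Appendix A: Deferred Proofs

Besides the inequalities of Azuma-Hoeffding and Doob, we use three published facts.

- **(F1)** $\mathbb E|\varepsilon_1+\dots+\varepsilon_k|\ge\sqrt{k/2}$ (Szarek 1976).
- **(F2)** Suppose real martingale differences are bounded by $B$ in absolute value and their conditional variances sum to at most $v$. Then their sum exceeds $\sqrt{2vu}+\frac23Bu$ with probability at most $e^{-u}$ (Freedman 1975).
- **(F3)** For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Shalev-Shwartz 2007).

### A.1 Proof of Lemma 1

The first auxiliary lemma uses the familiar device of repeating vectors.

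**Lemma 3.** If $\|g_i\|_*\le\sqrt{k_i/2}$ for nonnegative integers $k_i$, then

$$\mathbb E\Big|\sum_i\varepsilon_ig_i\Big|_{\mathcal C}\le W_{\sum_ik_i}.\tag{3}$$

Consequently:

(i) $D\sqrt{m/2}\le W_m\le Dm$, and $W_{8m}\ge2W_m$.

(ii) $W_m\le2D\sqrt{\kappa m}$ for $m\le T$.

(iii) For arbitrary $g_1,\dots,g_m$, we have $\mathbb E|\sum_i\varepsilon_ig_i|_{\mathcal C}\le2\sqrt2\,W_m\big(\frac1m\sum_i\|g_i\|_*^2\big)^{1/2}$.

*Proof.* Discard the indices with $k_i=0$. Let $X_i$ be independent sums of $k_i$ signs, and let $g_i'=g_i/\mathbb E|X_i|$. By (F1), $\|g_i'\|_*\le1$. Listing each $g_i'$ exactly $k_i$ times gives

$$W_{\sum k_i}\ge\mathbb E\Big|\sum_iX_ig_i'\Big|_{\mathcal C}=\mathbb E\Big|\sum_i\varepsilon_i|X_i|g_i'\Big|_{\mathcal C}\ge\mathbb E\Big|\sum_i\varepsilon_ig_i\Big|_{\mathcal C},$$

where the last step is Jensen's inequality. This proves (3), and hence $W_{km}\ge\sqrt{k/2}\,W_m$.

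The sequence $W_m$ is nondecreasing and subadditive, with $W_1=D$. This gives (i). For (ii), take $k=\lfloor T/m\rfloor\ge T/(2m)$. For (iii), rescale so that $\sum_i\|g_i\|_*^2=m/2$ and take $k_i=\lceil2\|g_i\|_*^2\rceil$. Then $\sum_ik_i\le2m$, and $W_{2m}\le2W_m$. ∎

**Lemma 4.** Let $Z_1,\dots,Z_m$ be i.i.d. with mean zero, where $m\le T$, $\|Z_i\|_*\le b$ and $\mathbb E\|Z_i\|_*^2=\tau^2$. Let $u>0$ and $\pi=\min\{1,\sqrt{(\kappa+u)/m}\}$. With probability at least $1-e^{-u}$,

$$\Big|\frac1m\sum_iZ_i\Big|_{\mathcal C}\lesssim D\min\{b\pi,\ \tau\pi+bu/m\}.$$

*Proof.* If $u>m$, the deterministic bound $Db$ suffices. Assume $u\le m$ and let $Z=\sum_iZ_i$. Symmetrization and Lemma 3(ii, iii) give $\mathbb E|Z|_{\mathcal C}\le8\sqrt2D\tau\sqrt{\kappa m}$. Also $\mathbb E|Z|_{\mathcal C}\le mD\tau$. Hence $\mathbb E|Z|_{\mathcal C}\lesssim mD\tau\pi$.

For the deviation we follow Yurinskii (1974). Let $\mathbb E_i$ denote conditioning on $Z_1,\dots,Z_i$. Put $U_i=|Z|_{\mathcal C}-|Z-Z_i|_{\mathcal C}$, so that $|U_i|\le D\|Z_i\|_*$. By independence,

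$$\mathbb E_i|Z|_{\mathcal C}-\mathbb E_{i-1}|Z|_{\mathcal C}=\mathbb E_iU_i-\mathbb E_{i-1}U_i .$$

These real martingale differences are bounded by $2Db$ and have conditional variance at most $D^2\tau^2$. By (F2), with probability at least $1-e^{-u}$,

$$|Z|_{\mathcal C}\le\mathbb E|Z|_{\mathcal C}+D\tau\sqrt{2mu}+\tfrac43Dbu .$$

Both claimed bounds follow from $u/m\le\sqrt{u/m}\le\pi$ and $\tau\le b$. ∎

*Proof of Lemma 1.* Condition on the rounds before the batch of step $k$. The query points are then fixed, and $\zeta_k$ is an average of $m\le T$ i.i.d. centered vectors.

For $k=0$ these vectors have norm at most $\sigma$. For $k\ge1$ we have $\|w_k-w_{p(k)}\|\le2^{s-j}\eta D=2^{-j}D$. The vectors therefore have norm at most $2b_j$ and root mean square norm at most $2\rho(w_k,w_{p(k)})$. Lemma 4 gives (1) and (2). The total failure probability is at most

$$\frac\delta4\sum_{i\ge1}e^{-i}\sum_{j\ge0}2^je^{-2j}\le\frac\delta2.\qquad∎$$

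### A.2 Proof of Theorem 1

**Counting rounds.** Since $m_{s,j}\le2n_s/n_j$, epoch $s$ has at least $n_s$ rounds and at most $n_s+n_s\sum_{j\ge1}(j+1)^{-2}\le2n_s$ rounds. We also have $2n_s\le n_{s+1}\le8n_s$ and $n_{s+i}\le n_sn_i$. It follows that

$$T/4\le n_S\le8T,\qquad S\le\ell,\qquad\frac{T}{4n_{S-s}}\le n_s\le8T\,2^{s-S}\quad(s\le S).\tag{4}$$

**Summing batch errors.** The error $\epsilon_k$ is the sum of $\zeta_{k'}$ over $k$ and its ancestors. A step $k'$ of level $j$ occurs in this sum exactly when $k'\le k<k'+2^{s-j}$. Therefore

$$A_s\le|\zeta_0|_{\mathcal C}+\sum_{j=1}^s\ \sum_{k:\,j(k)=j}2^{-j}|\zeta_k|_{\mathcal C}+LD^{1+\nu}2^{-s\nu}.\tag{5}$$

**Descent.** Let $\mathcal G(w)=\max_{v\in\mathcal C}\langle\nabla\bar f(w),w-v\rangle$ be the Frank-Wolfe gap. Convexity gives $\mathcal G(w)\ge\bar f(w)-\bar f(x^*)\ge0$. The choice of $v_k$ gives $\langle\nabla\bar f(w_k),v_k-v\rangle\le|\epsilon_k|_{\mathcal C}$ for all $v\in\mathcal C$. With Hölder continuity of $\nabla\bar f$, we obtain

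$$\bar f(w_{k+1})\le\bar f(w_k)-\eta\,\mathcal G(w_k)+\eta a_k.\tag{6}$$

**Lemma 5.** Let $B_0,\dots,B_{S-1}\ge0$. Suppose that $A_0\le B_0$, and that $A_s\le\Delta_s/16+B_s$ for $1\le s<S$. Then

$$P_T:=\sum_{t=2}^T\big(\bar f(x_t)-\bar f(x^*)\big)\le256\,T\sum_{s<S}2^{s-S}B_s .$$

*Proof.* Iterating (6) gives $\Delta_{s+1}\le(1-2^{-s})^{2^s}\Delta_s+A_s$. The coefficient of $\Delta_s$ is zero for $s=0$ and is always at most $1/e<3/8$. So $\Delta_1\le B_0$ and $\Delta_{s+1}\le\frac7{16}\Delta_s+B_s$. Unrolling,

$$\sum_{s=1}^S2^s\Delta_s\le\sum_{s<S}2^{s+1}B_s\sum_{i\ge0}(7/8)^i=16\sum_{s<S}2^sB_s .$$

Epoch $0$ is the first round alone. By (4), $P_T\le\sum_{s=1}^S2n_s\Delta_s\le16T\sum_{s=1}^S2^{s-S}\Delta_s$. ∎

**From mean loss to regret.** The variables $(f_t-\bar f)(x_t)-(f_t-\bar f)(x^*)$ are martingale differences. By Assumption 3 they are bounded by $\sigma D$. The Azuma-Hoeffding inequality gives, with probability at least $1-\delta/2$,

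$$\mathcal{SR}_T\le\Delta_0+P_T+\sigma D\sqrt{2\lambda T}.\tag{7}$$

*Proof of Theorem 1.* Work on the event of Lemma 1. Write $\bar\kappa=\kappa+\lambda\ge1$, $i=S-s$ and $\omega_j=\sqrt{(j+1)n_j}=2^{j/2}(j+1)^{3/2}$.

We have $\kappa+u\le2\bar\kappa(i+1)(j+1)$. By (4), $m_{s,j}\ge T/(4n_in_j)$. Hence

$$\pi_{s,j}\le\sqrt8\,\omega_i\omega_j\sqrt{\bar\kappa/T}.\tag{8}$$

Put $c_\nu=\sum_{j\ge0}2^{-j\nu}\omega_j\lesssim(2\nu-1)^{-5/2}$. For the last term of (5), note that

$$2^{-s\nu}=2^{-s(\nu-1/2)}(s+1)\,n_s^{-1/2}\le2c_\nu\omega_i/\sqrt T .$$

Substituting this, (1) and (8) in (5) gives

$$A_s\lesssim\big(\sigma D+c_\nu LD^{1+\nu}\big)\,\omega_i\sqrt{\bar\kappa/T}.$$

Since $\sum_i2^{-i}\omega_i\lesssim1$, Lemma 5 yields $P_T\lesssim(\sigma D+c_\nu LD^{1+\nu})\sqrt{\bar\kappa T}$. Inequality (7) completes the proof. ∎

### A.3 Proof of Lemma 2

The case $L=0$ is trivial, so let $L>0$. We first recall co-coercivity. Let $f$ satisfy Assumption 4, fix $x,y$, and put $g=\|\nabla f(x)-\nabla f(y)\|_*$. The function $\varphi=f-\langle\nabla f(y),\cdot\rangle$ is minimized at $y$. Moving a distance $t$ from $x$ in a steepest descent direction shows that

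$$\varphi(y)\le\varphi(x)-tg+Lt^{1+\nu}/(1+\nu).$$

With $t=(g/L)^{1/\nu}$, this gives $g^{1/\beta}\le\beta^{-1}L^{1/\nu}(\varphi(x)-\varphi(y))$. Take expectations over $f$, and use $1/\beta\ge2$ and $\beta^{-\beta}\le3/2$. We obtain

$$\rho(x,y)\le\tfrac32L^{1-\beta}V(x,y)^\beta,\qquad V(x,y):=\bar f(x)-\bar f(y)-\langle\nabla\bar f(y),x-y\rangle .\tag{9}$$

Write $E=\Delta_s+A_s$. Summing (6) gives

$$\eta\sum_{i<2^s}\mathcal G(w_i)\le E,\qquad\bar f(w_l)-\bar f(w_c)\le\eta\sum_{i=c}^{l-1}a_i\quad(c\le l).\tag{10}$$

Fix the level $j$ and let $h=2^{s-j}$. Its steps are $k=(2q+1)h$ with parents $p=2qh$, for $0\le q<2^{j-1}$. For each $q$ we find a point $z_q$ and a number $e_q$ such that $V(w_p,z_q)\le e_q$ and $V(w_k,z_q)\le e_q$.

For $q=0$, take $z_0=x^*$. Optimality of $x^*$ and (10) give $V(w_l,x^*)\le\bar f(w_l)-\bar f(x^*)\le E$ for every $l$. So we may take $e_0=E$.

For $q\ge1$, let $c$ minimize $\mathcal G(w_c)$ over $p-h\le c<p$, and take $z_q=w_c$. For $l\in\{p,k\}$, the updates give $w_l=(1-\alpha)w_c+\alpha v$ for some $v\in\mathcal C$ and some $0\le\alpha\le2h\eta$. Thus

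$$V(w_l,w_c)\le\bar f(w_l)-\bar f(w_c)+2h\eta\,\mathcal G(w_c)\le\eta\sum_{i=p-h}^{k-1}\big(a_i+2\mathcal G(w_i)\big)=:e_q .$$

The index ranges $[(2q-1)h,(2q+1)h)$ are disjoint. By (10), $\sum_qe_q\le E+A_s+2E\le4E$.

The triangle inequality and (9) give $\rho(w_k,w_p)\le3L^{1-\beta}e_q^\beta$. By concavity, the sum in the lemma is at most

$$\tfrac32L^{1-\beta}\big(4E/2^{j-1}\big)^\beta\le5L^{1-\beta}(2^{-j}E)^\beta.\qquad∎$$

### A.4 Proofs of Theorem 2 and Corollary 1

Work on the event of Lemma 1, with $\bar\kappa$ and $\omega_j$ as above. Let $\Sigma_s$ be the double sum in (5), so that $\Sigma_0=0$.

We have $m_{s,j}\ge2^{s-j}$, $u\le4\ell\lambda$ and $\kappa+u\le4\ell\bar\kappa$. Since $\min\{1,\sqrt z\}\le z^\alpha$ for $0\le\alpha\le1/2$,

$$\pi_{s,j}\le(4\ell\bar\kappa\,2^{j-s})^\alpha\qquad(0\le\alpha\le1/2).\tag{11}$$

**Case $\nu\le1/2$.** Use (1), and (11) with $\alpha=\nu$. The powers of $2^j$ cancel, and there are at most $\ell$ levels. Hence

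$$\Sigma_s\lesssim\ell\,LD^{1+\nu}(\ell\bar\kappa\,2^{-s})^\nu .$$

**Case $\nu>1/2$.** Use (2). Since $b_j/m_{s,j}\le LD^\nu2^{-s\nu}$, its second term contributes $O(\lambda\ell^2LD^{1+\nu}2^{-s\nu})$ to $\Sigma_s$.

For its first term, apply Lemma 2, and (11) with $\alpha=\beta$. The powers of $2^j$ cancel again. The contribution is at most $X(\Delta_s+A_s)^\beta$, where

$$X\lesssim\ell DL^{1-\beta}(\ell\bar\kappa\,2^{-s})^\beta .$$

Since $1/(1-\beta)=1+\nu$, Young's inequality gives

$$X(\Delta_s+A_s)^\beta\le\frac{\Delta_s+A_s}{17}+17X^{1+\nu},\qquad X^{1+\nu}\lesssim\ell^3LD^{1+\nu}(\bar\kappa\,2^{-s})^\nu .$$

**Combining the estimates.** Insert these bounds in (5), and in the second case move $A_s/17$ to the left. Bound $\zeta_0$ by (1) and (8), and use $\bar\kappa\le3\lambda\kappa$. In both cases the hypotheses of Lemma 5 hold with

$$B_s\lesssim\sigma D\,\omega_{S-s}\sqrt{\bar\kappa/T}+\lambda\ell^3LD^{1+\nu}\kappa^\nu2^{-s\nu}.$$

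By (4), $2^{-S}\le16\ell^2/T$. Therefore $\sum_{s<S}2^{s-S}2^{-s\nu}\le S\,2^{-S\nu}\le16\ell^3T^{-\nu}$. Lemma 5 now gives

$$P_T\lesssim\sigma D\sqrt{\bar\kappa T}+\lambda\ell^6\,T\,LD^{1+\nu}(\kappa/T)^\nu.\tag{12}$$

Separately, Assumption 3 gives $|\zeta_0|_{\mathcal C}\le\sigma D$ and $|\zeta_k|_{\mathcal C}\le2\sigma D$. So (5) gives $A_s\le\ell\sigma D+LD^{1+\nu}2^{-s\nu}$, and Lemma 5 yields

$$P_T\lesssim\ell\,T\sigma D+\ell^3\,T\,LD^{1+\nu}T^{-\nu}.\tag{13}$$

Take the smaller of (12) and (13), and apply (7). This proves Theorem 2.

Both theorems were proved by bounding $P_T$. Corollary 1 follows because $\bar f(\hat x)-\bar f(x^*)\le P_T/(T-1)\le2P_T/T$ by convexity. ∎

### A.5 Proof of Proposition 1

Let $m=8T$, and let $g_1,\dots,g_m$ attain $W_m$. Draw signs $\varepsilon_1,\dots,\varepsilon_m$ once. Let $f_t(x)=-\frac\sigma2\varepsilon_{I_t}\langle g_{I_t},x\rangle$, where the $I_t$ are independent and uniform on $\{1,\dots,m\}$. Given the signs, Assumptions 1–4 hold.

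By symmetry of the signs, $\mathbb E\max_{x\in\mathcal C}\sum_i\varepsilon_i\langle g_i,x\rangle=W_m/2$. Thus $\mathbb E\bar f(x^*)=-\sigma W_m/(4m)$.

Condition on the indices, and let $J=\{I_1,\dots,I_T\}$. The signs outside $J$ are independent of $x_t$, so

$$\mathbb E\bar f(x_t)=-\frac\sigma{2m}\mathbb E\sum_{i\in J}\varepsilon_i\langle g_i,x_t\rangle\ge-\frac{\sigma W_T}{4m}.$$

Summing over $t$ gives $\mathbb E\,\mathcal{SR}_T\ge\sigma(W_{8T}-W_T)/32$. By Lemma 3(i), this is at least $\sigma W_T/32$. Some choice of signs attains at least this average. ∎

### A.6 Proof of Theorem 3

**Step 1: the geometry.** Let $H=2Q+1$ and $b=2^{15}H^6$. Take the complete $b$-ary tree of depth $H$. Assign to each non-root node $v$ a Euclidean unit vector $u_v\in\mathbb R^{d_0}$, so that $|\langle u_v,u_{v'}\rangle|\le1/b$ for $v\ne v'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $d_0=O(b^2H\log b)$.

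Identify a leaf $\theta$ with its path $(\theta_1,\dots,\theta_H)$, and let $z_\theta=\sum_ju_{\theta_j}$. Then

$$\big|\langle u_v,z_\theta\rangle-\mathbf 1\{v\in\theta\}\big|\le H/b,\qquad\|z_\theta\|_2^2\le2H.\tag{14}$$

Define

$$\mathcal C_0=\operatorname{conv}\{z_\theta\},\qquad\|x\|_{\circ}=\max\Big\{\max_v|\langle u_v,x\rangle|,\ \|x\|_2/\sqrt{2H}\Big\}.$$

Let $\mathcal C=\mathcal C_0^r$, with the norm $\|(x^1,\dots,x^r)\|=\max_i\|x^i\|_{\circ}$. Both sets have the same diameter $D$, and (14) gives $1/2\le D\le2$.

**Step 2: the effective dimension.** The dual ball of $\|\cdot\|_\circ$ is the convex hull of the vectors $\pm u_v$ and the Euclidean ball of radius $1/\sqrt{2H}$. The expression defining $W_m$ is convex in each $g_i$, so we may take each $g_i$ to be of one of these two kinds. Those of the second kind contribute at most $2\sqrt m$, since $\mathcal C_0$ has Euclidean diameter at most $2\sqrt{2H}$.

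For the first kind, order the leaves from left to right. The leaves below a node $v_i$ form an interval $[l_i,l_i']$, so

$$\sum_i\varepsilon_i\mathbf 1\{v_i\in\theta\}=\sum_i\varepsilon_i\mathbf 1\{l_i\le\theta\}-\sum_i\varepsilon_i\mathbf 1\{l_i'<\theta\}.$$

Each sum on the right is a partial sum of the signs in a fixed order. By Doob's inequality, its largest absolute value over $\theta$ has expectation at most $2\sqrt m$. Using (14), these vectors contribute at most $8\sqrt m+2mH/b\le10\sqrt m$ for $m\le T$. Hence $W_m(\mathcal C_0)\le12\sqrt m$.

In the product space, each extreme point of the dual ball is supported on one block, and widths add over blocks. So

$$W_T(\mathcal C)=\max_{T_1+\dots+T_r=T}\ \sum_iW_{T_i}(\mathcal C_0).$$

This is at most $12\sqrt{rT}$. By Lemma 3(i), it is at least $rD\sqrt{\lfloor T/r\rfloor/2}\ge D\sqrt{rT}/2$. Therefore $r/4\le\kappa\le576r$.

**Step 3: proof of (b).** The Gram matrix of the $b$ children of a node has operator norm at most $2$. For a uniformly random child $v$ and any fixed $x$, it follows that

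$$\mathbb E\langle u_v,x\rangle^2\le2\|x\|_2^2/b.\tag{15}$$

Draw a uniform leaf $\theta$, and let $f_t(x)=-\langle u_{\theta_t},x^1\rangle$. By (14) and (15), the learner's expected loss in each round is at least $-\sqrt{4H/b}\ge-1/4$. A point with $x^1=z_\theta$ has loss at most $-3/4$ in each round. Some leaf therefore gives expected regret at least $T/2$.

**Step 4: the hard function.** Fix an integer $3\le h\le H$. Let $\gamma=1/(4h)$, $\mu=\gamma/4$ and $p=1+1/\log(h+1)\le2$. For a leaf $\theta$ and $x\in\mathbb R^{d_0}$, define

$$\psi(x)=\sqrt{1+\|x\|_2^2/(2H)},\qquad\alpha_0(x)=\psi(x)-3,$$

$$\alpha_j(x)=-\langle u_{\theta_j},x\rangle-j\gamma\qquad(1\le j\le h),$$

$$\phi_\theta(x)=\max_q\Big\{\sum_{j=0}^hq_j\alpha_j(x)-\frac\mu2\|q\|_p^2\Big\}.$$

The maximum is over probability vectors $q=(q_0,\dots,q_h)$. The function $\phi_\theta$ is convex, and

$$\max_j\alpha_j-\mu/2\le\phi_\theta\le\max_j\alpha_j.\tag{16}$$

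On $\mathbb R^{h+1}$ we have $\|\cdot\|_1\le e\|\cdot\|_p$. By (F3), the penalty is strongly convex in $\ell_1$ with modulus $\mu/(e^2\log(h+1))$. The maximizer $q(x)$ is therefore unique, and is an $O(h\log h)$-Lipschitz function of $(\alpha_j)_j$ from $\ell_\infty$ to $\ell_1$. Also $\nabla\phi_\theta=\sum_jq_j\nabla\alpha_j$.

Each $\nabla\alpha_j$ lies in the dual unit ball. Since $0\preceq\nabla^2\psi\preceq I/(2H)$, the map $\nabla\psi$ is $1$-Lipschitz from $\|\cdot\|_\circ$ to its dual. Thus $\nabla\phi_\theta$ has dual norm at most $1$ and is $O(h\log h)$-Lipschitz. Interpolating, for all $x,y\in\mathbb R^{d_0}$,

$$\|\nabla\phi_\theta(x)-\nabla\phi_\theta(y)\|_{\circ,*}\le C_1h^\nu\log h\,\|x-y\|_\circ^\nu,\tag{17}$$

where $C_1$ is an absolute constant.

Finally, the partial derivatives of $\frac12\|q\|_p^2$ lie in $[0,1]$ on the simplex. It follows that

$$q_j(x)=0\quad\text{whenever}\quad\alpha_j(x)<\max_i\alpha_i(x)-\mu.\tag{18}$$

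Otherwise, moving mass from $j$ to a maximal coordinate would increase the objective.

**Step 5: a query reveals one node.** For $1\le l\le h$, call $x$ *$l$-blind* if

$$|\langle u_{\theta_j},x\rangle|\le\gamma\psi(x)/16\qquad\text{for all }l\le j\le h.$$

Let $x$ be $l$-blind and $j>l$.

- If $\psi(x)\le4$, then $\alpha_j(x)\le\alpha_l(x)-\gamma/2$.
- If $\psi(x)>4$, then $\alpha_j(x)\le\psi(x)/4-\gamma\le\alpha_0(x)-\gamma$.

In both cases (18) gives $q_j(x)=0$. Let $\phi_\theta^{(l)}$ be the function obtained by restricting $q$ to the coordinates $0,\dots,l$. It depends only on $\theta_1,\dots,\theta_l$, and it has the same value and gradient as $\phi_\theta$ at every $l$-blind point.

Now fix $x$ and $\theta_1,\dots,\theta_{l-1}$, and draw the rest of the path uniformly. We have $\|x\|_2^2\le2H\psi(x)^2$. By (15), Markov's inequality and a union bound over $j$,

$$\Pr(x\text{ is not }l\text{-blind})\le h\cdot\frac{4H}b\,(64h)^2\le\frac1{2H^2}.\tag{19}$$

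If $x\in\mathcal C_0$ is $h$-blind, then $\psi(x)\le\sqrt2$, and (16) gives $\phi_\theta(x)\ge-\frac14-\frac\gamma4-\frac\mu2\ge-\frac12$. By (14) and (16), $\phi_\theta(z_\theta)\le-1$. Every such $x$ therefore satisfies

$$\phi_\theta(x)-\min_{\mathcal C_0}\phi_\theta\ge1/2.\tag{20}$$

**Step 6: proof of (a).** Let $r'\in\{1,r\}$ and $h=\lfloor2Q/r'\rfloor+1$. Then $3\le h\le\min\{H,3Q/r'\}$. Draw independent uniform leaves $\theta^1,\dots,\theta^{r'}$. For a scale $M\ge0$, let

$$f_t(x)=M\phi_{\theta^{I_t}}(x^{I_t}),$$

where the $I_t$ are independent and uniform on $\{1,\dots,r'\}$. We may reveal $I_t$ to the learner after it plays $x_t$. Each query concerns one block.

Consider a simulated run in which the $l$-th query to block $i$ is answered using $\phi_{\theta^i}^{(\min\{l,h\})}$. For $l\le h$, regard that query as disclosing $\theta^i_l$. The run so far is determined by the learner's random seed, the indices and the disclosed nodes. Conditionally on these, the undisclosed parts of the paths are uniform. By (19), each of the following requirements fails with probability at most $1/(2H^2)$:

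- a query that is the $l$-th to its block, with $l\le h$, is $l$-blind in that block;
- the point $x_t^i$ is $h$-blind if block $i\le r'$ received fewer than $h$ queries before round $t$.

There are at most $Q+rT\le H^2$ requirements, so all hold with probability at least $1/2$. On that event, Step 5 and induction on the queries show that the simulated and real runs coincide.

Since $h>2Q/r'$, fewer than $r'/2$ blocks ever receive $h$ queries. The mean loss is separable over blocks. On the same event, (20) therefore gives $\bar f(x_t)-\bar f(x^*)\ge M/4$ for every $t$. These differences are always nonnegative, so

$$\mathbb E\,\mathcal{SR}_T=\mathbb E\sum_t\big(\bar f(x_t)-\bar f(x^*)\big)\ge MT/8 .$$

The same bound holds for some fixed choice of leaves.

It remains to choose $M$. By (17), Assumptions 1, 2 and 4 hold whenever $M\le L/(C_1h^\nu\log h)$.

- For $r'=1$ the loss is deterministic, so Assumption 3 holds for every $\sigma$. We can take $M\gtrsim LQ^{-\nu}/\log(2Q)$.
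- For $r'=r$ the gradient noise is at most $2M$. We can take $M\gtrsim\min\{\sigma,\ L(r/Q)^\nu/\log(2Q)\}$.

Since $D\asymp1$ and $\kappa\asymp r$, these two distributions give the two terms of $T\,\Gamma(Q)/\log(2Q)$. Proposition 1 gives a third distribution with regret $\Omega(\sigma D\sqrt{\kappa T})$. The largest of the three bounds is at least a third of their sum, which proves (a). ∎
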